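# Minimal Numbers of Nodes for Discretised Functionals of Long-Range Dependent Gaussian Fields

Claude

*Autonomous unpublished manuscript*

This paper determines how many point observations are needed to recover a weighted integral of $G(\xi(x))$ over a window of size $r$ in $\mathbb R^n$. The function $G$ has Hermite rank $\kappa$. The isotropic Gaussian field $\xi$ has a known covariance decaying like $\|x\|^{-\alpha}$, $0<\alpha<n$, and a spectral density with a matching power singularity at the origin that is bounded elsewhere. We consider rules that are sums of functions of at most $d$ observations of $\xi$, so that additive functionals correspond to $d=1$. For $\alpha\kappa<n$ and $N$ at most a small multiple of $r^n$, the least relative mean square error with $N$ arbitrary nodes has the exact order
$$\min\Big\{1,\ \big(r^{\alpha m}/N\big)^{\frac{n-\alpha\kappa}{n-\alpha m}}\Big\},\qquad m=\lceil\kappa/d\rceil .$$
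Hence additive functionals need $N\gg r^{\alpha\kappa}$ nodes, whereas unrestricted rules need only $N\gg r^{\alpha}$, whatever the rank. For sample continuous fields, an adaptive choice of nodes does not improve this order. For $\alpha\kappa=n$ and $d\ge2$ the exact constant is found. The problem is also solved asymptotically for the square of the planar Bessel field with covariance $J_0$ on a disc, where no such saving occurs.

## 1 Introduction

Many statistics of functional and spatial data, such as sample moments and volumes of excursion sets, are integrals of a transformed random field. In practice the field is measured at finitely many sites, and each site has a cost. It is therefore useful to know how many sites are required before a discrete statistic can replace the integral.

The limit theory of such functionals under long-range dependence goes back to Taqqu (1979) and Dobrushin and Major (1979). Weighted integrals of random fields were treated by Ivanov and Leonenko (1989). The passage between integrals and sums was justified for rectangular windows by Leonenko and Taufer (2006) and Alodat and Olenko (2017). Alodat and Olenko (2019) extended it to windows $\Delta(r)$ of general shape. For $\alpha\kappa<n$ they proved that
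$$\int_{\Delta(r)}g(x)H_\kappa(\xi(x))\,dx$$
is equivalent in mean square to the corresponding sum over the integer grid, and they proposed using this result to choose the number of nodes. Their sum has about $r^n$ terms. We ask for the least number of nodes that will do, and whether an additive functional is the right way to use them.

Optimal designs for integrals that are linear in the observed field are classical, see Stein (1993) and Ritter (2000). For Sobolev functions of Brownian motion on a fixed interval, Altmeyer (2019) showed that the Riemann sum already has the same rate as the conditional expectation. We do not know of earlier results on the minimal number of nodes for non-linear functionals under long-range dependence.

In this setting additive functionals turn out to be far from optimal. If each term of a rule may involve $d$ observations, the threshold is
$$N\asymp r^{\alpha\lceil\kappa/d\rceil}.$$
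The reason is as follows. The average of $H_j(\xi)$ over the window has size $r^{-\alpha j/2}$, and $N$ scattered nodes estimate it with error $N^{-1/2}$. The integral of $H_\kappa(\xi)$ can be rebuilt from local averages of $H_{\kappa_1}(\xi),\dots,H_{\kappa_d}(\xi)$ whenever $\kappa_1+\dots+\kappa_d=\kappa$. Only the largest $\kappa_i$ determines the cost.

The main task is to show that nothing better is possible. The fields considered may be analytic, so clustered noise-free observations reveal derivatives of high order, and compactly supported test functions are not available.

Several known ideas are used. The rules rely on the description of Hermite limits as Wick powers of a generalised Gaussian field (Dobrushin, 1979). They are analogous to the estimators of integral functionals of densities in Bickel and Ritov (1988) and Kerkyacharian and Picard (1996). The lower bounds follow the method of fooling functions, see Traub et al. (1988). The trace argument in Lemma 5.3 is the mechanism behind the inequalities of Borwein and Erdélyi (2006) and Vybíral (2020). The latter was applied to quadrature of analytic functions by Hinrichs et al. (2021).

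Sections 2 and 3 contain the notation, assumptions and known facts. The results are stated in Section 4 and proved in Section 5. Section 6 treats the Cauchy and Bessel fields, and Section 7 lists open problems.

## 2 Definitions and Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm in $L_p$, and $|\cdot|$ for the Lebesgue measure or cardinality of a set. Positive constants $c$ and $C$ may change from line to line. They never depend on $r$, $N$ or the nodes. The relation $u\asymp v$ means $cv\le u\le Cv$. The Fourier transform is normalised by $u(x)=\int e^{i\langle\lambda,x\rangle}\hat u(\lambda)\,d\lambda$. We also write $\tilde u(\lambda):=\int e^{i\langle\lambda,x\rangle}u(x)\,dx$.

Let $\xi(x)$, $x\in\mathbb R^n$, $n\ge1$, be a measurable, mean-square continuous, homogeneous and isotropic Gaussian field with zero mean and covariance $B$, where $B(0)=1$. A function $G$ with $\mathbb EG^2(\xi(0))<\infty$ has the Hermite expansion $G=\sum_{q\ge0}C_qH_q/q!$. Its Hermite rank is $\kappa:=\min\{q\ge1:C_q\ne0\}$.

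Let $\mathcal H$ be the closed linear span of the field in $L_2(\Omega)$, and write $e_x$ for $\xi(x)$ regarded as a vector of $\mathcal H$. The norms in its tensor powers are denoted by $\|\cdot\|_{\mathcal H}$. The multiple Wiener–Itô integrals $I_q:\mathcal H^{\otimes q}\to L_2(\Omega)$ have the following properties, see Janson (1997). Integrals of different orders are orthogonal, $I_q(e_x^{\otimes q})=H_q(\xi(x))$, and $\mathbb EI_q^2(f)\le q!\|f\|_{\mathcal H}^2$. If $f$ is symmetric, $u\in\mathcal H$ and $P$ is a polynomial, then
$$\mathbb E\,I_q(f)I_q(f')=q!\langle f,f'\rangle,\qquad \mathbb E\,P(u)I_q(f)=\mathbb EP^{(q)}(u)\,\langle f,u^{\otimes q}\rangle.\tag{2.1}$$

For a finite set $J\subset\mathbb R^n$, the Wick products $I_q(e_{z_1}\otimes\dots\otimes e_{z_q})$ with $z_i\in J$ are polynomials in $\xi(z)$, $z\in J$. The $q$th chaos component of any square integrable function of these variables is a linear combination of such products.

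Suppose that $\xi$ has a spectral density $\varphi$. Let $S$ be a real continuous integrable function on $(\mathbb R^n)^q$ for which the integral below is finite. By the spectral isometry, there is a unique $f\in\mathcal H^{\otimes q}$ with
$$S(x_1,\dots,x_q)=\langle f,e_{x_1}\otimes\dots\otimes e_{x_q}\rangle,\qquad \|f\|_{\mathcal H}^2=\int\frac{|\hat S(\lambda_1,\dots,\lambda_q)|^2}{\varphi(\lambda_1)\cdots\varphi(\lambda_q)}\,d\lambda=:\|S\|_*^2.\tag{2.2}$$

**Definition 2.1.** A *rule of order $d$ with $N$ nodes* is a random variable
$$T=\sum_{J\subset X,\ |J|\le d}F_J\big(\xi(z),\,z\in J\big),$$
where $X\subset\mathbb R^n$ is a non-random set with $|X|\le N$ and each term is square integrable.

Weighted additive functionals have order $1$, and quadratic forms in the observations have order $2$.

**Definition 2.2.** Let $\xi$ have continuous sample paths. In an *adaptive rule with $N$ nodes*, $x_1$ is fixed and each $x_{j+1}$ is a measurable function of $\xi(x_1),\dots,\xi(x_j)$. The output $T$ is an arbitrary measurable function of the data $\mathcal D:=(x_j,\xi(x_j))_{j\le N}$.

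## 3 Assumptions and Auxiliary Results

**Assumption 3.1.** For some $\alpha\in(0,n)$ and a positive slowly varying function $L$,
$$B(x)\sim\|x\|^{-\alpha}L(\|x\|),\qquad\|x\|\to\infty.$$
The field has a spectral density $\varphi$ that is bounded outside every neighbourhood of the origin, and
$$\varphi(\lambda)\sim c_1\|\lambda\|^{\alpha-n}L(1/\|\lambda\|),\quad\lambda\to0,\qquad c_1:=\frac{\Gamma((n-\alpha)/2)}{2^\alpha\pi^{n/2}\Gamma(\alpha/2)}.$$

**Assumption 3.2.** The function $G$ has Hermite rank $\kappa$, and $\int_{\mathbb R^n}|B(x)|^\kappa dx=\infty$.

This holds when $\alpha\kappa<n$, and it implies $\alpha\kappa\le n$. The case $\alpha\kappa=n$, in which necessarily $\kappa\ge2$, is called *critical*.

**Assumption 3.3.** The set $\Delta\subset\mathbb R^n$ is bounded and measurable, and $\Delta(r):=r\Delta$. The weight $g$ is measurable, and $g(ru)/g(r1_n)\to g^*(u)$ uniformly in $u\in\Delta$ as $r\to\infty$, where $1_n=(1,\dots,1)$. The function $g^*$ is bounded and $\int_\Delta(g^*)^2>0$.

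This is the model of Alodat and Olenko (2019), except that the critical case is admitted and the boundary of $\Delta$ is arbitrary. Put
$$g_r(x):=\frac{g(x)}{g(r1_n)}\mathbf 1_{\Delta(r)}(x),\qquad K_r:=\int g_r(x)G(\xi(x))\,dx,\qquad\sigma^2:=\frac{C_\kappa^2}{\kappa!}\int_\Delta(g^*(u))^2du.$$

The results are expressed through the functions
$$b(t):=\sup_{\|x\|\ge t}|B(x)|,\qquad V_j(t):=\int_{\|x\|\le t}b^j(\|x\|)\,dx.$$
We use the following consequences of Sections 1.5 and 1.6 in Bingham et al. (1989). First, $b(t)\sim t^{-\alpha}L(t)$, and Potter's bounds give
$$b(t/u)\le C\max\big(u^{\alpha/2},u^{(n+\alpha)/2}\big)\,b(t),\qquad t\ge1,\quad t/u\ge1.\tag{3.1}$$
For $j\le\kappa$ the function $V_j$ is continuous, strictly increasing, unbounded and regularly varying with index $n-\alpha j$. Monotonicity of $b$ gives $t^nb^j(t)\le CV_j(t)$ for all $j$. As $t\to\infty$, we have $V_{\kappa+1}(t)=o(V_\kappa(t))$, and by Karamata's theorem
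$$V_j(t)\asymp t^nb^j(t)\ \text{ if }\alpha j<n,\qquad t^nb^\kappa(t)=o(V_\kappa(t))\ \text{ if }\alpha\kappa=n.\tag{3.2}$$

The covariance of $G(\xi)$ is bounded in absolute value by $C_\kappa^2b^\kappa/\kappa!+Cb^{\kappa+1}$. Young's inequality therefore yields
$$\operatorname{Var}K_r\le(\sigma^2+o(1))\,r^nV_\kappa(r\operatorname{diam}\Delta).\tag{3.3}$$

Let $M$ be the Hardy–Littlewood maximal operator.

**Theorem 3.1** (Stein, 1970, Chapters I and III). *Let $u\ge0$ be integrable. Then $|\{Mu>t\}|\le C\|u\|_1/t$ for all $t>0$. If $p\ge0$ is radial and non-increasing, then $u*p\le\|p\|_1Mu$.*

The next fact follows by conditioning on one observation at a time.

**Theorem 3.2** (see Traub et al., 1988, Chapter 6). *Let $\xi$ be a centred Gaussian field with continuous sample paths, and let $\mathcal D$ be the data of an adaptive rule. The conditional law of $\xi$ given $\mathcal D$ is the same as if the realised nodes had been fixed in advance. Thus it is the law of $x\mapsto\mu(x)+Qe_x$, where the conditional mean $\mu$ and the nodes are frozen, and $Q$ projects $\mathcal H$ onto the orthogonal complement of $e_{x_1},\dots,e_{x_N}$.*

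## 4 Main Results

### 4.1 Rules with Fixed Nodes

Let $\mathcal E_d(N,r)$ be the infimum of $\mathbb E(K_r-T)^2$ over all rules of order $d$ with $N\ge1$ nodes. The relative error is $\mathcal R_d(N,r):=\mathcal E_d(N,r)/\operatorname{Var}K_r$. Define
$$m:=\lceil\kappa/d\rceil,\qquad\ell:=\min\big\{r,\ V_m^{-1}(r^n/N)\big\},\qquad N_m(r):=r^n/V_m(r).$$
The length $\ell$ will be the bandwidth of the optimal rule. Both $r$ and $\ell$ tend to infinity when $r^n/N\to\infty$.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold and $d\ge1$. There is $c_0>0$ such that, uniformly for $1\le N\le c_0r^n$,*
$$\mathcal E_d(N,r)\asymp r^nV_\kappa(\ell)\qquad\text{and}\qquad\operatorname{Var}K_r\asymp r^nV_\kappa(r).$$

The next theorem identifies $N_m(r)$ as the threshold. For $\alpha\kappa<n$ it has order $r^{\alpha m}L^{-m}(r)$.

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold, $N=N(r)$ and $r\to\infty$.*

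*(a) If $N/N_m(r)\to0$, then $\mathcal R_d(N,r)\to1$.*

*(b) Let $\alpha\kappa<n$ or $d=1$. Then $\mathcal R_d(N,r)\to0$ if and only if $N/N_m(r)\to\infty$.*

In the critical case the constant can be found.

**Theorem 4.3.** *Let Assumptions 3.1–3.3 hold, $\alpha\kappa=n$ and $d\ge2$. If $r^n/N\to\infty$, then*
$$\mathcal E_d(N,r)\sim\sigma^2r^nV_\kappa(\ell)\qquad\text{and}\qquad\operatorname{Var}K_r\sim\sigma^2r^nV_\kappa(r).$$

Substituting pure powers gives explicit formulas.

**Corollary 4.1.** *Let Assumptions 3.1–3.3 hold, and let $L$ have a finite positive limit.*

*(a) If $\alpha\kappa<n$, then for $1\le N\le c_0r^n$*
$$\mathcal R_d(N,r)\asymp\min\Big\{1,\ \big(r^{\alpha m}/N\big)^{\frac{n-\alpha\kappa}{n-\alpha m}}\Big\}.$$

*(b) If $\alpha\kappa=n$ and $\log N/\log r\to\gamma\in[0,n)$ as $r\to\infty$, then $\mathcal R_1(N,r)\to1$, while for $d\ge2$*
$$\mathcal R_d(N,r)\to\min\Big\{1,\ \frac{n-\gamma}{n-\alpha m}\Big\}.$$

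**Remark 4.1.** A rule whose relative error tends to zero has, after standardisation, the same limit law as $K_r$. Hence, under their conditions, the non-central limit theorem of Alodat and Olenko (2019) also holds for suitable rules of order $\kappa$ with any $N\gg r^\alpha/L(r)$ nodes.

**Remark 4.2.** The nodes may lie anywhere in $\mathbb R^n$. If $\Delta$ is a Lipschitz domain, Theorem 4.1 remains true for nodes confined to $\Delta(r)$. This is shown after Lemma 5.2.

### 4.2 Adaptive Rules

Define $\mathcal E_{\rm ad}$ and $\mathcal R_{\rm ad}$ in the same way, with the infimum taken over all adaptive rules.

**Theorem 4.4.** *Let Assumptions 3.1–3.3 hold, and let $\xi$ have continuous sample paths. Then Theorem 4.1, Theorem 4.2(a), Theorem 4.2(b) for $\alpha\kappa<n$, and Theorem 4.3 hold for $\mathcal E_{\rm ad}$ and $\mathcal R_{\rm ad}$ with $m=1$.*

Thus, for $N\le c_0r^n$, a polynomial rule of order $\kappa$ with fixed nodes is optimal up to a constant among all methods based on point observations. In the critical case with $N=o(r^n)$ it is asymptotically optimal.

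## 5 Proofs of Results from Sections 4.1 and 4.2

Unless stated otherwise, limits are taken as $r^n/N\to\infty$. Constants can be added to any rule, so we assume $C_0=0$.

We may also assume that $G$ is a polynomial. Indeed, choose $q_0\ge\kappa$ with $\alpha(q_0+1)>n$. The Hermite terms of degree above $q_0$ contribute to $K_r$ a variable with variance at most $C\|g_r\|_2^2\int b^{q_0+1}(\|x\|)dx\le Cr^n$. Removing them changes every root mean square error by $O(r^{n/2})$. This is negligible because $V_\kappa(\ell)\to\infty$.

We first replace $B$ by a smooth multiscale model. Fix a radial Schwartz function $k\ge0$ with $\hat k\ge0$, $\operatorname{supp}\hat k\subset\{\|\lambda\|\le1\}$ and $\int_0^\infty k(u)u^{\alpha-1}du=1$. Radial functions are identified here with their profiles. One can take $k=k_0^2$, where $\hat k_0$ is a suitable non-negative radial bump. Fix also $\delta\in(0,1)$ such that
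$$\varphi(\lambda)\ge1\quad\text{for}\quad0<\|\lambda\|\le(1+\kappa2^\kappa)\delta.\tag{5.1}$$
For $1\le\tau\le s\le\infty$ put
$$\beta_s(x):=\int_\tau^sk(x/t)\,b(t)\frac{dt}t,\qquad\varphi_s(\lambda):=\hat\beta_s(\lambda)=\int_\tau^st^n\hat k(t\lambda)\,b(t)\frac{dt}t.$$
For finite $s$ put
$$\bar\beta_s(x):=b(\|x\|)(1+\|x\|/s)^{-n-1},\qquad v(s):=\int\beta_s^\kappa(x)\,dx.$$

**Lemma 5.1.** *For each $\varepsilon\in(0,1)$ one can choose $\tau\ge1/\delta$ so that the following hold.*

*(a) $\varphi_\infty\le(1+\varepsilon)\varphi$ and $\varphi\le(1+\varepsilon)\varphi_\infty+\varphi_*$, where $\varphi_*\ge0$ is bounded and integrable.*

*(b) For finite $s$ we have $0\le\beta_s\le C\bar\beta_s$. Moreover, $\int\bar\beta_s^j\le CV_j(s)$ and $\int_{\|x\|>us}\bar\beta_s^j\le Cs^nb^j(s)/u$ for $j\ge1$, $u\ge1$.*

*(c) $\beta_s(x)/B(x)\to1$ when $\|x\|\to\infty$ and $s/\|x\|\to\infty$. As $s\to\infty$, $v(s)\asymp V_\kappa(s)$, and $v(s)\sim V_\kappa(s)$ in the critical case.*

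*Proof.* The normalisation of $k$ gives $\int_0^\infty k(x/t)t^{-\alpha-1}dt=\|x\|^{-\alpha}$. Taking Fourier transforms, we get $\int_0^1u^{n-\alpha-1}\hat k(u)\,du=c_1$. For $\tau=1$, by (3.1) and dominated convergence,
$$\frac{\|\lambda\|^n\varphi_\infty(\lambda)}{b(1/\|\lambda\|)}=\int_{\|\lambda\|}^1u^{n-1}\hat k(u)\frac{b(u/\|\lambda\|)}{b(1/\|\lambda\|)}\,du\to c_1,\qquad\lambda\to0.$$
So $\varphi_\infty\sim\varphi$ at the origin. Raising the lower limit from $1$ to $\tau$ decreases $\varphi_\infty$ by a bounded integrable function and makes it vanish for $\|\lambda\|>1/\tau$. This proves (a) for large $\tau$.

For $\|x\|\ge1$,
$$\frac{\beta_s(x)}{b(\|x\|)}=\int_{\|x\|/s}^{\|x\|/\tau}k(u)\frac{b(\|x\|/u)}{b(\|x\|)}\frac{du}u.$$
By (3.1) and the rapid decay of $k$, this is at most $C(1+\|x\|/s)^{-n-1}$, and it tends to $1$ in the regime of (c). For $\|x\|\le1$ the functions $\beta_s$ are uniformly bounded. The integral bounds in (b) follow from the monotonicity of $b$.

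By (b), $v(s)\le CV_\kappa(s)$. By the limit just proved and the unboundedness of $V_\kappa$, for each $a<1$ there is $u$ such that $v(s)\ge aV_\kappa(s/u)$ for large $s$. Also, $V_\kappa(s/u)\sim u^{\alpha\kappa-n}V_\kappa(s)$. This gives both lower bounds for $v$. In the critical case the matching upper bound follows from $\beta_s\le\beta_\infty\sim b$, the tail estimate in (b), and (3.2). $\square$

From now on, constants may depend on $\varepsilon$ but not on $s$. The next lemma gives the upper bounds.

**Lemma 5.2.** *We have $\mathcal E_d(N,r)=O(r^nV_\kappa(\ell))$. If $\alpha\kappa=n$ and $d\ge2$, then $\mathcal E_d(N,r)\le(\sigma^2+o(1))r^nV_\kappa(\ell)$.*

*Proof.* If $\ell=r$, take $T=0$ and use (3.3). So let $\ell<r$. Then $V_m(\ell)=r^n/N$ and $N>N_m(r)\to\infty$.

Replacing $d$ by $\min(d,\kappa)$ does not change $m$, so we assume $d\le\kappa$. Write $\kappa=\kappa_1+\dots+\kappa_d$ with $1\le\kappa_i\le m$. For each degree $q\ge\kappa$ present in $G$, write $q=q_1+\dots+q_d$ with $q_i\ge\kappa_i$.

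Take a real, bounded, compactly supported $\psi$ with $0\le\tilde\psi\le1$ and $1-\tilde\psi(\lambda)\le C\|\lambda\|^n$. For example, let $\tilde\psi=1-(1-\tilde\psi_0^2)^n$, where $\psi_0$ is an even smooth probability density with compact support. Put $\psi_\ell(x):=\ell^{-n}\psi(x/\ell)$. Let $D$ contain $\Delta(r)+\ell\operatorname{supp}\psi$ and satisfy $|D|\le Cr^n$.

Let $x_{ij}$, $i\le d$, $j\le N':=\lfloor N/d\rfloor$, be independent uniform points of $D$. Expectation over them is denoted by $\mathbb E_X$. For $y\in\Delta(r)$ define
$$Y_i(y):=\frac{|D|}{N'}\sum_{j=1}^{N'}\psi_\ell(x_{ij}-y)\,e_{x_{ij}}^{\otimes q_i},$$
and put
$$F_q:=\int g_r(y)\,e_y^{\otimes q}dy,\qquad F_q^X:=\int g_r(y)\,Y_1(y)\otimes\dots\otimes Y_d(y)\,dy,\qquad T:=\sum_q\frac{C_q}{q!}I_q(F_q^X).$$
For fixed nodes, $T$ is a combination of Wick products, each involving at most $d$ nodes. So it is a rule of order $d$, and
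$$\mathbb E(K_r-T)^2\le\sum_q\frac{C_q^2}{q!}\|F_q^X-F_q\|_{\mathcal H}^2.\tag{5.2}$$
With $\bar F_q:=\mathbb E_XF_q^X$,
$$\mathbb E_X\|F_q^X-F_q\|_{\mathcal H}^2=\big(\mathbb E_X\|F_q^X\|_{\mathcal H}^2-\|\bar F_q\|_{\mathcal H}^2\big)+\|\bar F_q-F_q\|_{\mathcal H}^2=:D_1+D_2.$$

*The term $D_1$.* Let $\Psi(z):=\int\psi_\ell(x)\psi_\ell(x+z)\,dx$, $R_i:=\Psi*B^{q_i}$ and $w:=|D|/N'\le CV_m(\ell)$. Then
$$\langle\mathbb E_XY_i(y),\mathbb E_XY_i(y')\rangle=R_i(y-y'),\qquad\mathbb E_X\langle Y_i(y),Y_i(y')\rangle=\big((1-1/N')R_i+w\Psi\big)(y-y').$$
The $d$ groups of nodes are independent. The functions $R_i$, $\Psi$ and their products are positive definite. Hence
$$D_1\le\iint g_r(y)g_r(y')\Big[\prod_{i=1}^d(R_i+w\Psi)-\prod_{i=1}^dR_i\Big](y-y')\,dy\,dy'.$$
The bracket vanishes for $\|y-y'\|>C\ell$. Since $\kappa_i\le q_i$ and $\kappa_i\le m$, both $|R_i|$ and $w|\Psi|$ are at most $C\ell^{-n}V_{\kappa_i}(\ell)$. If $d\ge2$, then $\alpha\kappa_i<n$ for all $i$. By (3.2),
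$$D_1\le Cr^nV_\kappa(\ell)\ \text{ if }d=1,\qquad D_1\le Cr^n\ell^nb^\kappa(\ell)\ \text{ if }d\ge2.\tag{5.3}$$

*The term $D_2$.* By the spectral isometry,
$$D_2=\int|\tilde g_r(\lambda_1+\dots+\lambda_q)|^2\,W\prod_{j=1}^q\varphi(\lambda_j)\,d\lambda,\qquad W:=\Big|1-\prod_{i=1}^d\tilde\psi(\ell u_i)\Big|^2,$$
where $u_i$ is the sum of the $q_i$ frequencies in the $i$th block. We have $W\le1$ and $W\le C\sum_j(\ell\|\lambda_j\|)^n$. By Plancherel's theorem, for integrable $p_j\ge0$,
$$\int|\tilde g_r(\lambda_1+\dots+\lambda_q)|^2\prod_jp_j(\lambda_j)\,d\lambda\le(2\pi)^n\|g_r\|_2^2\,\|p_1*\dots*p_q\|_\infty.$$

Put $\varphi^\ell:=\varphi_\infty-\varphi_\ell$. Its definition gives $\|\varphi^\ell\|_1\le Cb(\ell)$ and $\|\lambda\|^n\varphi^\ell(\lambda)\le Cb(\ell)$. Insert $\varphi\le(1+\varepsilon)(\varphi_\ell+\varphi^\ell)+\varphi_*$ into $D_2$ and expand the product. There are three kinds of terms.

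1. A term containing $\varphi_*$ is at most $Cr^n$.
2. The term containing only $\varphi^\ell$ is at most $Cr^n\ell^nb^q(\ell)$, by the second bound on $W$.
3. Any other term has $j\ge1$ factors $\varphi_\ell$ and $q-j$ factors $\varphi^\ell$. Since $(2\pi)^n\|\varphi_\ell^{*j}\|_\infty\le\int\beta_\ell^j$, it is at most $(1+\varepsilon)^q\|g_r\|_2^2(Cb(\ell))^{q-j}\int\beta_\ell^j$.

The last quantity is at most $Cr^n\ell^nb^\kappa(\ell)$ if $j<\kappa$. If $q>\kappa$, it is at most $Cr^nV_{\kappa+1}(\ell)$, because $b^{q-j}(\ell)V_j(\ell)\le V_q(\ell)$. Only the single term with $j=q=\kappa$ remains. Therefore
$$D_2\le\mathbf 1_{\{q=\kappa\}}(1+\varepsilon)^\kappa\|g_r\|_2^2\,v(\ell)+Cr^n\big(1+\ell^nb^\kappa(\ell)+V_{\kappa+1}(\ell)\big).\tag{5.4}$$

For some realisation of the nodes, the right side of (5.2) does not exceed its mean. Both claims now follow from (5.3), (5.4), (3.2) and Lemma 5.1(c), since $\varepsilon$ is arbitrary. $\square$

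To justify Remark 4.2, split a Lipschitz domain into finitely many pieces $\Delta_i$ with $\Delta_i+\Gamma_i\subset\Delta$ for truncated open cones $\Gamma_i$. For the piece $\Delta_i$, use a kernel $\psi$ supported in $\Gamma_i$, with unit integral and vanishing moments of orders $1,\dots,n-1$. One can then take $D=\Delta(r)$. The only change in the proof is that $W\le1$ becomes $W\le C$.

We turn to the lower bounds. The first step is a band-limited substitute for the indicator of a neighbourhood of the nodes.

**Lemma 5.3.** *For every $X\subset\mathbb R^n$ with $|X|\le N$ there is a continuous $\chi:\mathbb R^n\to[0,1]$ such that $\chi=1$ on $X$, $\|\chi\|_1\le CN$, and $\hat\chi$ is supported in $\{\|\lambda\|\le\delta\}$.*

*Proof.* Equip the ball $\{\|\lambda\|\le\delta/2\}$ with the uniform probability measure. The functions $u_x(\lambda):=e^{i\langle\lambda,x\rangle}$ are unit vectors in the corresponding space $L_2$. Let $\{p_j\}$ be an orthonormal basis of the span of $u_z$, $z\in X$, and put
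$$\chi(x):=\sum_j|\langle u_x,p_j\rangle|^2.$$
By Bessel's inequality $\chi\le1$, with equality on $X$. There are at most $N$ summands. Each has spectrum in the ball of radius $\delta$, and by Plancherel's theorem its integral depends only on $n$ and $\delta$. $\square$

For $\tau\le s<\infty$ and $A\ge1$ put
$$\Lambda:=\iint g_r(x)g_r(y)\beta_s^\kappa(x-y)\,dx\,dy,\qquad U:=r^nV_\kappa(s),\qquad\eta:=ANr^{-n}V_m(s).$$

**Lemma 5.4.** *Let $r$ be large. For every $X$ with $|X|\le N$ there is a symmetric $f\in\mathcal H^{\otimes\kappa}$ whose function $S$ in (2.2) has the following properties, with constants independent of $s$ and $A$.*

*(a) $S$ vanishes whenever $m$ of its arguments are equal to the same point of $X$.*

*(b) The diagonal $S^\circ(x):=S(x,\dots,x)$ satisfies $\|S^\circ-g_r*\beta_s^\kappa\|_2\le CV_\kappa(s)(N+r^n/A)^{1/2}$.*

*(c) $\|f\|_{\mathcal H}\le(1+\varepsilon)^{\kappa/2}\Lambda^{1/2}+CU^{1/2}(A^{-1}+\eta+\eta^\kappa)^{1/2}$.*

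*Proof.* Take $\chi$ from Lemma 5.3. We discard the part of the window where the nodes are too dense by setting
$$\mathcal G:=\{y:M\chi(y)\le ANr^{-n}\},\qquad a:=g_r\mathbf 1_{\mathcal G}.$$
By Theorem 3.1,
$$\|a-g_r\|_2^2\le Cr^n/A.\tag{5.5}$$

Let $\rho(x):=k(\delta x)/k(0)$. This is an even Schwartz function with $0\le\rho\le\rho(0)=1$ and spectrum in the ball of radius $\delta$. For $I\subset\{1,\dots,\kappa\}$ with $|I|=m$ put
$$\chi_I:=\prod_{i\in I}\chi(x_i)\prod_{i,j\in I,\ i<j}\rho(x_i-x_j),$$
and define
$$S_0(x_1,\dots,x_\kappa):=\int a(y)\prod_{j=1}^\kappa\beta_s(x_j-y)\,dy,\qquad S:=S_0\prod_{|I|=m}(1-\chi_I).$$
The function $S$ is symmetric, continuous and integrable. It satisfies (a), because $\chi_I=1$ when all $x_i$, $i\in I$, equal the same node.

On the diagonal, $S^\circ=(1-\chi^m)^{\binom\kappa m}\,(a*\beta_s^\kappa)$. Hence $|S^\circ-a*\beta_s^\kappa|\le CV_\kappa(s)\chi$. Now (b) follows from $\|\chi\|_2^2\le CN$, (5.5) and Young's inequality.

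It remains to bound $\|S\|_*$, which also proves that $f$ exists. Since $\varphi_s^2/\varphi\le(1+\varepsilon)\varphi_s$,
$$\|S_0\|_*^2\le(1+\varepsilon)^\kappa\iint a(y)a(y')\beta_s^\kappa(y-y')\,dy\,dy'.$$
The double integral is a non-negative quadratic form in $a$. The triangle inequality and (5.5) give
$$\|S_0\|_*\le(1+\varepsilon)^{\kappa/2}\Lambda^{1/2}+C(U/A)^{1/2}.\tag{5.6}$$

The difference $S-S_0$ is a signed sum of the functions $S_{\mathcal I}:=S_0\prod_{I\in\mathcal I}\chi_I$ over non-empty families $\mathcal I$ of $m$-element sets. Fix $\mathcal I$, and join two indices if they belong to a common $I\in\mathcal I$. The union of the sets in $\mathcal I$ splits into connected components $J_1,\dots,J_p$, where $1\le p\le\kappa$ and $|J_i|\ge m$. Call the remaining $\nu$ indices free. For a component $J$ put
$$\omega_J:=\prod_{I\in\mathcal I,\ I\subset J}\chi_I,\qquad u_{J,y}:=\omega_J\prod_{j\in J}\beta_s(x_j-y).$$

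Each variable enters at most $1+\kappa2^\kappa$ of the factors $\chi$, $\rho$, $\beta_s$, and each factor has spectrum in the ball of radius $\delta$. By (5.1), we may use $1/\varphi\le1$ in (2.2) for the non-free variables. For the free ones we use $\varphi_s^2/\varphi\le2\varphi_s$. Plancherel's theorem then gives
$$\|S_{\mathcal I}\|_*^2\le C\iint|a(y)a(y')|\,\beta_s^\nu(y-y')\prod_{i=1}^p\langle u_{J_i,y},u_{J_i,y'}\rangle_{L_2}\,dy\,dy'.\tag{5.7}$$

Consider one component $J$. Choose $j_0\in J$ and a spanning tree $\mathcal T$ of $J$. Then
$$\omega_J^2\le\chi(x_{j_0})\prod_{\{i,j\}\in\mathcal T}\rho(x_i-x_j).$$
By (3.1), uniformly in $s\ge1$,
$$\bar\beta_s(x+z)\le C(1+\|z\|)^{2n+1}\bar\beta_s(x),\qquad\bar\beta_s(x/2)\le C\bar\beta_s(x).$$
Bound each $\beta_s$ by $C\bar\beta_s$, and use the first inequality to replace every $x_j$ in these factors by $x_{j_0}$. The resulting polynomial factors are absorbed by the rapid decay of $\rho$. Integrating along the edges of the tree, we obtain
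$$0\le\langle u_{J,y},u_{J,y'}\rangle_{L_2}\le C\int\chi(x)\,\bar\beta_s^{|J|}(x-y)\,\bar\beta_s^{|J|}(x-y')\,dx.$$

One of $\|x-y\|$ and $\|x-y'\|$ is at least $\|y-y'\|/2$. The function $\bar\beta_s$ is radially non-increasing and at most $1$, and $|J|\ge m$. So the last integral is at most
$$C\bar\beta_s^{|J|}(y-y')\big[(\chi*\bar\beta_s^m)(y)+(\chi*\bar\beta_s^m)(y')\big].$$
For $y,y'\in\mathcal G$ the bracket is at most $C\eta$, by Theorem 3.1 and Lemma 5.1(b). Substitution in (5.7) yields
$$\|S_{\mathcal I}\|_*^2\le C\eta^p\iint|a(y)a(y')|\,\bar\beta_s^\kappa(y-y')\,dy\,dy'\le C(\eta+\eta^\kappa)U.$$
Together with (5.6), this proves (c). $\square$

*Proof of Theorem 4.1.* The upper bounds are Lemma 5.2 and (3.3). Let $T$ be a rule of order $d$ with nodes $X$, and take $f$ from Lemma 5.4.

The $\kappa$th chaos component of $T$ is a combination of variables $I_\kappa(e_{z_1}\otimes\dots\otimes e_{z_\kappa})$ in which the nodes $z_i$ take at most $d$ distinct values. Some node then occurs at least $\lceil\kappa/d\rceil=m$ times. By Lemma 5.4(a) and (2.1), $\mathbb E\,TI_\kappa(f)=0$. Hence
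$$\mathbb E(K_r-T)I_\kappa(f)=C_\kappa\int g_r(x)S^\circ(x)\,dx.$$
The Cauchy–Schwarz inequality and Lemma 5.4(b), (c) give
$$\sqrt{\kappa!\,\mathcal E_d(N,r)}\ \ge\ \frac{|C_\kappa|\Lambda-CU(Nr^{-n}+A^{-1})^{1/2}}{(1+\varepsilon)^{\kappa/2}\Lambda^{1/2}+CU^{1/2}(A^{-1}+\eta+\eta^\kappa)^{1/2}}.\tag{5.8}$$

Take $s=\theta\ell$ with a fixed $\theta\in(0,1)$. Let $\Phi$ be the autocorrelation of $g^*\mathbf 1_\Delta$. It is continuous, and $|\Phi|\le\Phi(0)=\int_\Delta(g^*)^2$. By Assumption 3.3,
$$\Lambda=r^n\int\beta_s^\kappa(z)\big(\Phi(z/r)+o(1)\big)dz,$$
where $o(1)$ is uniform in $z$. Since $\sqrt\theta\,r\ge s/\sqrt\theta$, Lemma 5.1 shows that the integral of $\beta_s^\kappa$ over $\|z\|>\sqrt\theta\,r$ is eventually at most $C\sqrt\theta\,v(s)$. Hence there is $\theta_0=\theta_0(\varepsilon)$ such that, for each $\theta\le\theta_0$, eventually
$$\Lambda\ge(1-\varepsilon)\Phi(0)r^nv(s)\ge cU,\tag{5.9}$$
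with $c$ independent of $\theta$. Also, $V_m(\ell)\le r^n/N$ implies
$$\eta\le A\,V_m(\theta\ell)/V_m(\ell)\le A.\tag{5.10}$$

Fix $\varepsilon=1/2$ and $\theta=\theta_0$. Choose $A$ so large that the numerator in (5.8) is eventually at least $|C_\kappa|\Lambda/2$. The denominator is then at most $C\Lambda^{1/2}$. Thus
$$\mathcal E_d(N,r)\ge c\Lambda\ge cr^nV_\kappa(\theta_0\ell)\ge cr^nV_\kappa(\ell).$$
Finally, $\operatorname{Var}K_r\ge\mathcal E_d(1,r)$, and $\ell=r$ for $N=1$ and large $r$. This gives the lower bound for the variance. $\square$

*Proof of Theorem 4.2.* (a) Take $s=\theta r$, now with a large $\theta$. We have
$$\Big|\operatorname{Var}K_r-\frac{C_\kappa^2}{\kappa!}\Lambda\Big|\le Cr^n\int_{\|x\|\le r\operatorname{diam}\Delta}\big(|B^\kappa(x)-\beta_s^\kappa(x)|+b^{\kappa+1}(\|x\|)\big)dx.$$
By Lemma 5.1(c) and Theorem 4.1, one can fix $\theta$ so that the right side is at most $\varepsilon\operatorname{Var}K_r$ for large $r$. For this $\theta$ the ratio $U/\Lambda$ is bounded. The condition $N/N_m(r)\to0$ gives $Nr^{-n}\to0$ and, for fixed $A$, $\eta\to0$.

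Letting $r\to\infty$ and then $A\to\infty$ in (5.8), we obtain
$$\liminf_{r\to\infty}\mathcal R_d(N,r)\ge(1-\varepsilon)(1+\varepsilon)^{-\kappa}.$$
Since $\varepsilon$ is arbitrary and $\mathcal R_d\le1$, the claim follows.

(b) For $N\le c_0r^n$ we have
$$\mathcal R_d(N,r)\asymp\frac{V_\kappa(\ell)}{V_\kappa(r)},\qquad\frac{V_m(\ell)}{V_m(r)}=\min\Big\{1,\frac{N_m(r)}N\Big\}.$$
For $d=1$ the two ratios of the functions $V_j$ coincide. For $\alpha\kappa<n$ both functions are increasing and have positive indices, so each ratio tends to zero exactly when $\ell/r\to0$.

Along any sequence with $N>c_0r^n$ we have $N/N_m(r)\to\infty$. Along it also $\mathcal R_d\to0$, by comparison with $\lfloor c_0r^n\rfloor$ nodes. $\square$

*Proof of Theorem 4.3.* The upper bounds are Lemma 5.2 and (3.3), since $V_\kappa$ is slowly varying.

For the lower bound take $s=\theta\ell$ with $\theta\le\theta_0$. Here $m<\kappa$, so $n-\alpha m>0$, and (5.10) gives $\limsup\eta\le A\theta^{n-\alpha m}$. By Lemma 5.1(c), $v(\theta\ell)\sim V_\kappa(\ell)$. In (5.8) and (5.9) let $r^n/N\to\infty$, then $\theta\to0$, and then $A\to\infty$. This yields
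$$\liminf\frac{\mathcal E_d(N,r)}{r^nV_\kappa(\ell)}\ge\frac{1-\varepsilon}{(1+\varepsilon)^\kappa}\,\sigma^2.$$
Now let $\varepsilon\to0$. The lower bound for the variance is again the case $N=1$. $\square$

*Proof of Theorem 4.4.* The upper bounds follow from $\mathcal E_{\rm ad}\le\mathcal E_\kappa$. All lower bounds above were deduced from (5.8). So it is enough to prove (5.8) for $\mathcal E_{\rm ad}$ with $m=1$.

Condition on the data $\mathcal D$ of an adaptive rule, and apply Lemma 5.4 to the realised nodes. The function $S$ vanishes as soon as one argument is a node. Since the vectors $e_x$ span $\mathcal H$, this means that $f=Q^{\otimes\kappa}f$, with $Q$ as in Theorem 3.2. Hence $\langle f,(Qe_x)^{\otimes\kappa}\rangle=S^\circ(x)$.

By Theorem 3.2, the conditional law of $K_r$ is that of $\int g_r(x)G(\mu(x)+Qe_x)\,dx$. By (2.1), the covariance of this variable with $I_\kappa(f)$ equals $\int g_rhS^\circ$, where
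$$h(x):=\mathbb E\big(G^{(\kappa)}(\xi(x))\mid\mathcal D\big).$$
Let $\Theta$ be the non-random bound in Lemma 5.4(c). The Cauchy–Schwarz inequality and Lemma 5.4(b) give
$$\Theta\sqrt{\kappa!\operatorname{Var}(K_r\mid\mathcal D)}\ \ge\ \Big|\int g_r\,h\,(g_r*\beta_s^\kappa)\Big|-CV_\kappa(s)(N+r^n/A)^{1/2}\|g_rh\|_2.$$
Neither side involves $f$, so no measurable selection of $f$ is needed.

We have $\mathbb Eh(x)=C_\kappa$ and $\mathbb Eh^2(x)\le\mathbb E(G^{(\kappa)}(\xi(0)))^2<\infty$. Therefore the expectation of the right side is at least the numerator of (5.8). It remains to note that
$$\mathbb E(K_r-T)^2\ge\mathbb E\operatorname{Var}(K_r\mid\mathcal D)\ge\Big(\mathbb E\sqrt{\operatorname{Var}(K_r\mid\mathcal D)}\Big)^2.\qquad\square$$

## 6 Examples

This section considers the two types of fields simulated by Alodat and Olenko (2019).

The Cauchy field, with $B(x)=(1+\|x\|^2)^{-\alpha/2}$ and $0<\alpha<n$, has continuous sample paths and satisfies Assumption 3.1. Table 1 gives the results for $n=2$, $\alpha=2/5$ and $G=H_4$.

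**Table 1.** Thresholds and orders of the relative error for $N\le c_0r^2$.

| Rules | Threshold for $N$ | Relative error above the threshold |
|---|---|---|
| Additive | $r^{8/5}$ | $r^{8/5}/N$ |
| Order 2 or 3 | $r^{4/5}$ | $(r^{4/5}/N)^{1/3}$ |
| Order 4 or more, or adaptive | $r^{2/5}$ | $(r^{2/5}/N)^{1/4}$ |

The three errors have the same order when $N\asymp r^2$. Thus the inefficiency of additive functionals appears only when the density of nodes tends to zero.

For the critical choice $n=2$, $\alpha=1$, $G=H_2$ and $N\sim r^{3/2}$, the best additive functional explains a vanishing share of the variance. The best rule of order 2 asymptotically explains one half, and no adaptive rule explains more.

Now let $\xi$ be the planar Bessel field with $B(x)=J_0(\|x\|)$. Its covariance oscillates with amplitude $\|x\|^{-1/2}$, and it does not satisfy Assumption 3.1. A formal application of Corollary 4.1 with $\alpha=1/2$ and $\kappa=2$ would give the threshold $r^{1/2}$ for $d\ge2$. The next result shows that the true order is $r$. It refines the known fact that such a field has about $2r$ effective modes in a disc of radius $r$, see Kennedy et al. (2007).

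**Theorem 6.1.** *For the planar Bessel field let $K_r=\int_{\|x\|\le r}H_2(\xi(x))\,dx$. If $r\to\infty$ and $N/(2r)\to t\in[0,1]$, then for every $d\ge2$*
$$\lim\mathcal R_d(N,r)=\lim\mathcal R_{\rm ad}(N,r)=\tfrac12(1-t)^2(2+t).$$
*Moreover, $\mathcal R_1(N,r)\le(3\pi^2/16+o(1))\,r/N$ as $r\to\infty$, uniformly in $N$.*

*Proof.* By the addition theorem, in polar coordinates
$$\xi(\varrho,\vartheta)=\zeta_0J_0(\varrho)+\sqrt2\sum_{j\ge1}J_j(\varrho)(\zeta_j\cos j\vartheta+\zeta_{-j}\sin j\vartheta),$$
with independent standard normal $\zeta_j$. Hence $K_r=\sum_{j\in\mathbb Z}a_j(\zeta_j^2-1)$, where $a_{-j}=a_j$, $\sum_ja_j=\pi r^2$, and by Lommel's integral
$$a_j=2\pi\int_0^rJ_j^2(\varrho)\varrho\,d\varrho=\pi r^2\big[J_j'(r)^2+(1-j^2/r^2)J_j(r)^2\big].$$
Debye's asymptotics (Olver et al., 2010, §10.19(ii)) give $a_j/r\to2\sqrt{1-u^2}$ when $j/r\to u\in(0,1)$. The recurrence relations give $a_{j-1}-a_{j+1}=4\pi jJ_j^2(r)\ge0$ for $j\ge1$. So $a_j\le\max(a_0,a_1)\le Cr$.

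The non-negative functions $u\mapsto a_{\lfloor ur\rfloor}/r$ are therefore uniformly bounded and have integral $\pi$. They converge almost everywhere on $(-1,1)$ to $2\sqrt{1-u^2}$, which also has integral $\pi$. Hence they converge to this function, extended by zero, in $L_1(\mathbb R)$ and in $L_2(\mathbb R)$. Their decreasing rearrangements then converge in $L_2$ as well. In particular, $\operatorname{Var}K_r=2\sum_ja_j^2\sim32r^3/3$.

Let $a_1^*\ge a_2^*\ge\dots$ be the ordered $a_j$, and let $\mathbf A$ be the operator on $\mathcal H$ with $\mathbf A\zeta_j=a_j\zeta_j$. The projection $Q$ in Theorem 3.2 has corank at most $N$. By the min–max principle, every adaptive rule satisfies
$$\operatorname{Var}(K_r\mid\mathcal D)\ge2\operatorname{tr}(Q\mathbf AQ)^2\ge2\sum_{j>N}(a_j^*)^2.$$

For the upper bound put $p=\lfloor(N-1)/2\rfloor$, and place $2p+1$ equally spaced nodes on the circle of radius $\epsilon$. For $0\le j\le p$, the $j$th discrete Fourier coefficients of the observations involve the mode $j$ and otherwise only modes $i>j$. Since $\sum_{i>j}J_i^2(\epsilon)=o(J_j^2(\epsilon))$ as $\epsilon\to0$, suitable multiples of these coefficients converge to $\zeta_{\pm j}$ in $L_4(\Omega)$. Thus $\mathcal E_2(N,r)\le2\sum_{|j|>p}a_j^2$.

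After division by $\operatorname{Var}K_r$, both bounds tend to $\frac32\int_t^1(1-u^2)\,du=\frac12(1-t)^2(2+t)$.

Finally, for independent uniform nodes in the disc, the additive rule $\pi r^2N^{-1}\sum_jH_2(\xi(x_j))$ has average mean square error at most $2\pi^2r^4/N$. This proves the last claim. $\square$

## 7 Conclusion and Directions for Future Research

Under Assumptions 3.1–3.3 with $\alpha\kappa<n$, rules of order $d$ recover the integral functional exactly when $N\gg(r^\alpha/L(r))^{\lceil\kappa/d\rceil}$. The dependence of this threshold on the Hermite rank comes from the form of the rule and disappears for $d\ge\kappa$. The Bessel field shows that the saving does not extend to all cyclic long-range dependent fields.

For $\alpha\kappa<n$ the error above the threshold was found only up to constants. It would be interesting to obtain the sharp constant and to decide whether adaptive nodes improve it.

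The rules constructed here use the values of $\xi$ and its covariance. The corresponding problems with an unknown covariance, or with observations of $G(\xi)$ only, are not treated. Another natural direction is the case of spectral densities with a power singularity on a sphere.
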